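\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathbb{C}}

\setlist[itemize]{label=$\circ$, itemsep=1pt, topsep=2pt}
\setlist[enumerate]{itemsep=0pt, topsep=2pt}

\title{Relational correspondences for separated inequalities between $L$-fuzzy rough approximations: test sets and undecidability}
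\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inequalities between terms built from $L$-fuzzy rough approximations and lattice operations, where $L$ is a non-trivial complete De~Morgan Heyting algebra. An inequality is \emph{separated} if each relation used by an upper approximation on its left side, or by a lower approximation on its right side, is used only once. Other relations may be repeated freely. We prove that on finite universes, a separated inequality corresponds pointwise to a first-order condition on its relations if and only if it can be tested on $L$-sets generated from a bounded number of singletons by a bounded number of crisp approximations. If $L$ is completely distributive, this holds on arbitrary universes, and a separated inequality having a correspondent on finite universes has one on all universes. We also prove that the existence of a correspondent on finite universes is undecidable, even when no relation is used twice.

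\smallskip\noindent
{\small\textbf{Keywords:} rough set, $L$-fuzzy relation, relational correspondence, De~Morgan Heyting algebra, substitution method, undecidability}
\end{abstract}

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawlak}, a set is described by a lower and an upper approximation determined by an equivalence. D.~Dubois and H.~Prade \cite{DP} extended the approximations to fuzzy relations. Following J.~A.~Goguen \cite{Goguen}, the membership degrees may be taken from a lattice $L$. Residuated lattices are used for this purpose in \cite{RK}, and De~Morgan Heyting algebras in \cite{PMY}.

A correspondence replaces an inequality between approximations, which speaks about all $L$-sets, by a first-order condition on the relation. For instance, $\Up\Up A\le\Up A$ holds for all $A$ exactly when the relation is transitive. J.~J\"arvinen and M.~Kondo \cite{JK} found a common source for several such results. By their Theorem~3.2, if $\mathcal S$ is a composition of approximation operators, then $\Up A\le\mathcal SA$ needs to be tested only on singletons. They also showed that singletons do not suffice for $\Lo\Up A\le\Up A$, which corrected an earlier characterization of alliance relations. This raises the question of which test sets are needed in general, and whether every correspondence comes from test sets.

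In modal logic, the use of test sets is called the substitution method. It gives correspondents for the formulas of H.~Sahlqvist \cite{Sahlqvist,vB} and for the inductive formulas \cite{GV}, and it underlies the algorithms in \cite{CGV,CP}. These results are sufficient conditions. J.~van Benthem \cite{vB} showed that the method misses some first-order definable formulas, and L.~A.~Chagrova \cite{Chagrova} proved that first-order definability of modal formulas is undecidable. Correspondence on finite universes, which are the usual ones in rough set theory, is a separate problem; see \cite{BCY} for a recent study.

Neither the proof of \cite[Theorem~3.2]{JK} nor that of Sahlqvist's theorem uses the fact that different operators come from the same relation. We therefore allow several relations, and we call an inequality \emph{separated} if each relation used by an upper approximation on the left, or by a lower approximation on the right, is used nowhere else. Every inequality is obtained from a separated one by identifying relations. Our terms may contain several variables, meets, joins and constants, but the Heyting implication is allowed only in subterms without approximation operators. Correspondents are understood pointwise. We prove the following.
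\begin{enumerate}[label={\rm(\arabic*)}]
\item A separated inequality has a correspondent on finite universes if and only if, for some $k$, it can be tested there on the $L$-sets generated from $k$ singletons in $k$ rounds of crisp approximations (Theorem~\ref{thm:main}). Separation cannot be omitted (Example~\ref{exa:sharp}).
\item If $L$ is completely distributive, for instance finite or $[0,1]$, then for separated inequalities both conditions are equivalent to their versions on arbitrary universes (Theorem~\ref{thm:main}).
\item The existence of a correspondent on finite universes is undecidable, even for inequalities in which no relation is used twice and the only other operations are meet and join (Theorem~\ref{thm:undec}). Already in the crisp case, the number $k$ has no computable bound.
\end{enumerate}
Thus test sets account for every pointwise correspondence which remains first-order when the operators are given independent relations, but no decidable class of inequalities consists of exactly these. For the two-element algebra, (1) and (2) are a completeness theorem for the substitution method on separated polymodal formulas, and (3) is a version of Chagrova's theorem without repeated modalities.

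The closest earlier results known to us concern constraint satisfaction. A.~Atserias \cite{Atserias} and B.~Rossman \cite{Rossman} proved that a first-order definable constraint satisfaction problem has a finite complete set of obstructions, and B.~Larose, C.~Loten and C.~Tardif \cite{LLT} proved that this property is decidable. We use their product of a path and a square, in the manner of \cite{LT}, and the consistency check of T.~Feder and M.~Y.~Vardi \cite{FV}. The new difficulty comes from upper approximations on the left and lower approximations on the right. They demand witnesses, which may demand further witnesses. Lemma~\ref{lem:exceptional} controls this process, and the same process causes the undecidability.

Section~\ref{sec:prel} fixes the terminology and recalls two facts about finite structures. Section~\ref{sec:general} proves a general result on colourings of crisp frames. In Section~\ref{sec:corr} we apply it to $L$-fuzzy approximations. Section~\ref{sec:undec} contains the undecidability proof, and it is followed by some concluding remarks.

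\section{Preliminaries}\label{sec:prel}

\subsection{Approximation operators and inequalities}

Throughout, $(L,\vee,\wedge,\Rightarrow,{}',0,1)$ is a \emph{complete De~Morgan Heyting algebra} with $0\ne1$, that is, a complete Heyting algebra with an antitone involution $'$. In $L$, binary meets distribute over arbitrary joins, and dually. If arbitrary meets distribute over arbitrary joins, $L$ is \emph{completely distributive}; the dual law then holds too. The two-element algebra is denoted by $\mathbf 2$.

For an $L$-relation $R\colon U\times U\to L$ and an $L$-set $A\colon U\to L$, the \emph{upper} and \emph{lower approximations} \cite{JK,PMY} are
\[
\Up_R A(w)={\bigvee}_y\big(R(w,y)\wedge A(y)\big),\qquad
\Lo_R A(w)={\bigwedge}_y\big(R(w,y)'\vee A(y)\big).
\]
For a crisp relation $E$ and a crisp set $X$, we write $X^E=\{w\mid w\,E\,y\text{ for some }y\in X\}$.

A \emph{basic term} is built from variables $A_1,\dots,A_p$ and constants from $L$ by $\vee$, $\wedge$, $\Rightarrow$ and $'$. A \emph{term} is built from basic terms by $\vee$, $\wedge$ and operators $\Up_R$, $\Lo_R$, where $R$ is a relation symbol. We regard each term as given together with such a construction. Since $(\Up_RA)'=\Lo_R(A')$, nothing is lost by confining $'$ to basic terms.

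Let $s\le t$ be an inequality between terms. A \emph{space} is a non-empty set $U$ with an $L$-relation for each symbol in $s\le t$. A tuple of $L$-sets, viewed as a map $\vec A\colon U\to L^p$, \emph{refutes} the inequality at $x\in U$ if $s(\vec A)(x)\nleq t(\vec A)(x)$. The inequality \emph{fails at} $x$ if there is such a tuple, and otherwise it \emph{holds at} $x$.

\begin{definition}
The occurrences of upper approximations in $s$ and of lower approximations in $t$ are \emph{existential}. The other occurrences of operators are \emph{universal}. The inequality $s\le t$ is \emph{separated} if a relation symbol having an existential occurrence has no other occurrence.
\end{definition}

Conditions on spaces are written in a first-order language with two sorts. The first sort ranges over $U$. The second ranges over $L$, and has the operations of $L$ and a constant for each element. Each $R$ is a binary function symbol from the first sort to the second. The supremum and infimum of a definable family of values are definable, so the conditions of \cite{JK,PMY} are expressible. For finite $L$, this amounts to ordinary first-order logic with the predicates ``$R(w,y)=c$''.

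\begin{definition}
A formula $\psi(x)$ of this language is a \emph{correspondent} of $s\le t$ on a class of spaces if, in each space of the class, $\psi$ defines the set of points at which $s\le t$ holds.
\end{definition}

In this case $(\forall x)\psi(x)$ characterizes the spaces of the class in which $s(\vec A)\le t(\vec A)$ for all $\vec A$. Identifying relation symbols in the inequality and in $\psi$ preserves the correspondence.

\subsection{Finite relational structures}

We write $\mathbb S\equiv_q\mathbb T$ if two structures satisfy the same first-order sentences of quantifier rank at most $q$. Equivalently, the second player wins the $q$-round Ehrenfeucht--Fra\"{\i}ss\'e game; see \cite{Libkin}. Distances in a relational structure are measured in the graph joining two elements when they occur in a common tuple of a relation.

\begin{lemma}\label{lem:swap}
For each $q$ there is $\rho$ with the following property. Let $x$ and $w$ be at distance more than $\rho$ in a finite relational structure $\mathbb S$. Take two disjoint copies of $\mathbb S$, and mark $x$ in the first copy by a new predicate. Let $\mathbb S_1$ and $\mathbb S_2$ be obtained by marking $w$ by another new predicate in the first and in the second copy, respectively. Then $\mathbb S_1\equiv_q\mathbb S_2$.
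\end{lemma}

\begin{proof}
By Hanf's theorem \cite[Chapter~4]{Libkin}, there is $\rho_0$, depending only on $q$, such that finite structures are $\equiv_q$-equivalent whenever a bijection between them preserves the isomorphism types of neighbourhoods of radius $\rho_0$. Put $\rho=2\rho_0$. The required bijection exchanges the two copies of each element within distance $\rho_0$ of $w$, and fixes all other elements.
\end{proof}

Let $\CC$ be a finite relational structure. A \emph{critical obstruction} of $\CC$ is a finite structure which has no homomorphism to $\CC$, although all its proper substructures, not necessarily induced, have one. It is clearly connected. The \emph{power structure} $\mathcal P(\CC)$ consists of the non-empty subsets of $\CC$. A tuple $(S_1,\dots,S_k)$ is in its relation $P$ if the projections of $P^{\CC}\cap(S_1\times\dots\times S_k)$ are $S_1,\dots,S_k$. The next result is contained in \cite[Theorems~2.5 and~2.6]{LLT}, the latter of which is due to \cite{FV}.

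\begin{proposition}\label{prop:LLT}
If the critical obstructions of $\CC$ have bounded diameter, then there is a homomorphism $\mathcal P(\CC)\to\CC$.
\end{proposition}

\section{A general result}\label{sec:general}

In Section~\ref{sec:corr}, refuting an inequality will become a problem of colouring points. Here we show that if such a problem is first-order on finite structures, then each solvable instance has a solution generated from singletons.

\subsection{Frames and templates}

Fix disjoint finite sets $I$ and $J$. A \emph{frame} consists of a set $W$, a \emph{root} $x\in W$, a binary relation $E_i$ for each $i\in I$, and a partial map $w\mapsto E_j(w)\subseteq W$ for each $j\in J$. As a relational structure, it has the relations $E_i$, the relations ``$y\in E_j(w)$'', and unary predicates for the root and the domains of the $E_j$. A frame is \emph{total} if all $E_j(w)$ are defined, and \emph{finitary} if the defined ones are finite. It is \emph{functional} if it is total and each $E_j(w)$ has at most one element.

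\begin{definition}
A \emph{template} is a finite non-empty set $K$ of \emph{colours}, with binary relations $E_i$ for $i\in I$, a subset $r$, and subsets $a_j,b_j$ for $j\in J$. A \emph{$K$-solution} of a frame is a map $h\colon W\to K$ such that
\begin{enumerate}[label={\rm(\roman*)}]
\item $h(x)\in r$;
\item $(h(w),h(y))\in E_i$ whenever $i\in I$ and $w\,E_i\,y$;
\item if $j\in J$, $E_j(w)$ is defined and $h(w)\notin a_j$, then some \emph{witness} $y\in E_j(w)$ has $h(y)\in b_j$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:simple}
Let $y_1,\dots,y_k$ be points of a total frame. Let $\BB_0$ be the Boolean algebra of subsets of $W$ generated by $\{y_1\},\dots,\{y_k\}$. Let $\BB_{l+1}$ be generated by $\BB_l$ and the sets $X^E$, where $X\in\BB_l$ and $E$ is a binary relation of the frame or its converse. A map defined on $W$ is \emph{$k$-simple} if, for some $y_1,\dots,y_k$, it is constant on each atom of $\BB_k$.
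\end{definition}

For fixed $k$, the atoms of $\BB_k$ are the non-empty sets defined by a fixed finite list of first-order formulas with parameters $y_1,\dots,y_k$. A $k$-simple map is also $(k+1)$-simple.

Let $\KK$ be a finite set of templates. A \emph{solution} is a $K$-solution for some $K\in\KK$, and a frame having one is \emph{solvable}. In this section we assume that, for some $q$,
\begin{equation}\label{eq:H}\tag{H}
\text{$\equiv_q$-equivalent finite total frames are both solvable or both unsolvable.}
\end{equation}

Call a template \emph{regular} if for each $j$, we have $a_j=K$ or $b_j\ne\emptyset$. The image of a solution of a total frame is a regular induced subtemplate. We therefore replace $\KK$ by the set of all regular induced subtemplates of its members. This does not change the solutions of total frames.

Given a frame $F$, add a new point $o_j$ for each $j\in J$, and put $E_j(w)=\{o_j\}$ wherever $E_j(w)$ is undefined, including at the new points. Denote this total frame by $F^\circ$. By regularity, each solution of $F$ extends to $F^\circ$: give $o_j$ a colour from $b_j$ if there is one, and any colour otherwise. So $F$ is solvable if and only if $F^\circ$ is. Since $F_1\equiv_qF_2$ implies $F_1^\circ\equiv_qF_2^\circ$, condition \eqref{eq:H} holds for all finite frames.

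If $x\in V\subseteq W$, the \emph{part} $F|V$ is obtained by restricting the $E_i$ to $V$, and keeping $E_j(w)$ defined only when it is included in $V$. Solutions restrict to parts. In a finitary frame, each requirement on a solution involves finitely many points. Hence the $K$-solutions form a closed subset of the compact space $K^W$, and we have the following principle.
\begin{enumerate}[label={\rm(C)}]
\item If $F$ is finitary and $Z\subseteq W$ is finite, then for all sufficiently large finite $V$ and all $K\in\KK$, every $K$-solution of $F|V$ agrees on $Z$ with a $K$-solution of $F$.
\end{enumerate}
In particular, all sufficiently large finite parts of an unsolvable finitary frame are unsolvable.

A frame $G$ \emph{extends} $F$ if it contains the points of $F$, has the same root, and for each $K\in\KK$ its $K$-solutions restrict to $K$-solutions of $F$. Every solvable $F$ has a solvable functional extension. Indeed, take a solution $h$ of $F^\circ$, and replace $E_j(w)$ by $\emptyset$ if $h(w)\in a_j$, and by a single witness otherwise.

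\begin{lemma}\label{lem:pin}
Let $F$ be solvable. There are a solvable functional extension $G$ of $F$, a template $K\in\KK$ and points $z_c$ of $G$, $c\in K$, such that every solvable extension of $G$ has a $K$-solution $h$ with $h(z_c)=c$ for all $c$.
\end{lemma}

\begin{proof}
Choose a solvable extension $G_0$ of $F$ for which the set of templates admitting a solution is minimal. We may take $G_0$ functional. Let $K$ be a template of least cardinality in this set. Then every solvable extension of $G_0$ has a $K$-solution. Every $K$-solution of $G_0$ is onto $K$, since its image is a template in $\KK$. By compactness, there is a finite set $Z$ which every $K$-solution of $G_0$ maps onto $K$.

Now choose a solvable extension $G$ of $G_0$ for which the non-empty finite set of restrictions of $K$-solutions to $Z$ is minimal. Again we may take $G$ functional. Fix one of these restrictions, and let $z_c\in Z$ be a point which it maps to $c$. By minimality, this restriction occurs in every solvable extension of $G$.
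\end{proof}

Until Theorem~\ref{thm:general}, we fix a solvable total frame $F$, and $G$, $K$, $z_c$ as in Lemma~\ref{lem:pin}. Let $\mathbb K$ be the structure on $K$ with the following relations:
\begin{itemize}
\item the binary relations $E_i$;
\item the unary relations $\{d\mid(c,d)\in E_i\}$ and $\{d\mid(d,c)\in E_i\}$, for $i\in I$ and $c\in K$;
\item the unary relations $a_j$ and the ternary relations $T_j=\{(c,d_1,d_2)\mid c\in a_j\text{ or }d_1\in b_j\text{ or }d_2\in b_j\}$.
\end{itemize}
Let $g$ be an endomorphism of $\mathbb K$ with the smallest possible image $C$. Passing to a power, we may assume that $g$ fixes $C$ pointwise. Every endomorphism of the induced structure $\CC$ on $C$ is bijective, and so is an automorphism. Put $J_0=\{j\in J\mid C\subseteq a_j\}$. We have
\begin{equation}\label{eq:g}
\begin{gathered}
(c,d)\in E_i\ \text{ implies }\ (g(c),d),\ (c,g(d)),\ (g(c),g(d))\in E_i,\\
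g(a_j)\subseteq a_j\ \text{ for }j\in J,\qquad g(b_j)\subseteq b_j\ \text{ for }j\in J\setminus J_0 .
\end{gathered}
\end{equation}
For the last inclusion, apply $g$ to $(c,d,d)\in T_j$, where $c\in C\setminus a_j$ and $d\in b_j$.

\subsection{Interpolating between solutions}

\begin{lemma}\label{lem:interp}
There are $n\ge1$ and maps $f_0,\dots,f_n\colon C^2\to C$, with $f_0(c,d)=c$ and $f_n(c,d)=d$, having the following property. If $P$ is a relation of $\CC$, the tuples $(c_1,\dots,c_k)$ and $(d_1,\dots,d_k)$ are in $P$, and $l_1,\dots,l_k$ differ pairwise by at most one, then
\[
\big(f_{l_1}(c_1,d_1),\dots,f_{l_k}(c_k,d_k)\big)\in P .
\]
\end{lemma}

\begin{proof}
Take two directed paths on $0,\dots,n$, with predicates for first and last vertices. Mark the vertex $0$ of the first path \emph{left}. Let $\Gamma_1$ and $\Gamma_2$ be obtained by marking \emph{right} the vertex $n$ of the first and of the second path, respectively. By Lemma~\ref{lem:swap}, we can fix $n$ so that $\Gamma_1\equiv_q\Gamma_2$.

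For $\Gamma\in\{\Gamma_1,\Gamma_2\}$, define a structure $\CC[\Gamma]$ on $\Gamma\times C^2$. A tuple $((\gamma_1,c_1,d_1),\dots,(\gamma_k,c_k,d_k))$ is in $P$ if one of the following holds:
\begin{itemize}
\item the vertices $\gamma_1,\dots,\gamma_k$ are pairwise equal or adjacent, and $\vec c,\vec d\in P^{\CC}$;
\item they all equal the left vertex, and $\vec c\in P^{\CC}$;
\item they all equal the right vertex, and $\vec d\in P^{\CC}$.
\end{itemize}
There is a homomorphism $\CC[\Gamma_2]\to\CC$, which takes $(\gamma,c,d)$ to $c$ on the first path and to $d$ on the second.

We encode $\CC[\Gamma]$ in a finitary extension $G[\Gamma]$ of $G$. An element may begin many triples of $T_j$, whereas a point has only one set $E_j(w)$. For this reason we add to $G$ infinitely many \emph{copies} $(u,\nu)$, $\nu\in\mathbb N$, of each $u\in\CC[\Gamma]$. If $(u,v)\in E_i$, we relate all copies of $u$ to all copies of $v$ by $E_i$. If $u$ is in the unary relation corresponding to $\{d\mid(c,d)\in E_i\}$, we relate $z_c$ to all copies of $u$ by $E_i$. The relations $\{d\mid(d,c)\in E_i\}$ are treated symmetrically.

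The \emph{$j$-options} of $u$ are the sets $\{y_1,y_2\}$, where $y_1,y_2$ are copies of $v_1,v_2$ and $(u,v_1,v_2)\in T_j$, together with $\emptyset$ if $u\in a_j$. A \emph{description} is the symbol ``undefined'', the symbol $\emptyset$, or a pair of elements of $\{-1,0,1\}\times C^2\times\mathbb N$. Such a pair describes two copies by giving their vertices relative to the vertex of $u$, and their other coordinates. Fix an enumeration, independent of $\Gamma$, of all $J$-tuples of descriptions. Let $E_j(u,\nu)$ be the set described by the $j$th entry of the $\nu$th tuple if this is a $j$-option of $u$, and leave it undefined otherwise. Every combination of options, with some entries possibly undefined, then occurs at a copy of $u$.

We claim that $G[\Gamma]$ is solvable if and only if there is a homomorphism $\CC[\Gamma]\to\CC$. Given a homomorphism, colour the copies by it, and colour $G$ by a $K$-solution with $z_c\mapsto c$. This is a solution. Conversely, if $G[\Gamma]$ is solvable, it has a $K$-solution $h$ with $h(z_c)=c$. Call a $j$-option \emph{bad} if none of its points has a colour in $b_j$. For each $u$, choose a copy $\hat u$ such that $E_j(\hat u)$ is a bad option for every $j$ for which $u$ has one. For these $j$ we have $h(\hat u)\in a_j$. The map $u\mapsto h(\hat u)$ preserves $a_j$, since $\emptyset$ is bad. It preserves $T_j$, since $\{\hat v_1,\hat v_2\}$ is an option when $(u,v_1,v_2)\in T_j$. It preserves the remaining relations by the definition of the $E_i$. Composing it with $g$ proves the claim.

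So $G[\Gamma_2]$ is solvable. Suppose that $G[\Gamma_1]$ is not. By (C), it has an unsolvable part consisting of a finite set $V$ of points of $G$ and all copies with $\nu\le\nu_0$. The part of $G[\Gamma_2]$ given by the same $V$ and $\nu_0$ is solvable. But these parts are $\equiv_q$-equivalent. The second player repeats the moves in $V$ and the coordinates in $C^2\times\mathbb N$, and follows a winning strategy for $\Gamma_1,\Gamma_2$ in the remaining coordinate. This works because the atomic facts about copies depend on their vertices only through atomic facts in $\Gamma$. We have contradicted \eqref{eq:H}.

Hence there is a homomorphism $f\colon\CC[\Gamma_1]\to\CC$. Put $f_l(c,d)=f(l,c,d)$ on the first path. These maps have the required preservation property. Each map $c\mapsto f_l(c,c)$ is an endomorphism of $\CC$. It remains one if its value at a single $c$ is changed to $f_{l+1}(c,c)$ when $l<n$, to $f_0(c,d)$ when $l=0$, or to $f_n(d,c)$ when $l=n$. Two permutations cannot differ at exactly one argument. Therefore there is a single automorphism $\varphi$ with $f_0(c,d)=\varphi(c)=f_n(d,c)$ for all $c,d$. We replace each $f_l$ by $\varphi^{-1}\circ f_l$.
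\end{proof}

\begin{corollary}\label{cor:Phi}
There is a homomorphism $\Phi\colon\mathcal P(\CC)\to\CC$ with $\Phi(\{c\})=c$ for all $c\in C$. If $j\notin J_0$ and $S\subseteq C$ meets $b_j$, then $\Phi(S)\in b_j$.
\end{corollary}

\begin{proof}
We argue as in \cite{LLT}. Suppose that a critical obstruction has tuples $\tau_1$ and $\tau_2$ at distance at least $n$ from each other. Let $\varphi_1$ and $\varphi_2$ be homomorphisms to $\CC$ after deleting $\tau_2$ and $\tau_1$, respectively. Let $l(w)$ be the minimum of $n$ and the distance from $w$ to $\tau_1$. The map $w\mapsto f_{l(w)}(\varphi_1(w),\varphi_2(w))$ agrees with $\varphi_1$ on $\tau_1$ and with $\varphi_2$ on $\tau_2$. It preserves all other tuples by Lemma~\ref{lem:interp}, a contradiction. So the critical obstructions have bounded diameter, and Proposition~\ref{prop:LLT} gives $\Phi$.

The map $c\mapsto\Phi(\{c\})$ is an automorphism, and we compose $\Phi$ with its inverse. For the last assertion, apply $\Phi$ to $(\{c\},S,S)\in T_j$, where $c\in C\setminus a_j$.
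\end{proof}

\subsection{Exceptional points}

The root may need a colour outside $C$. Such a colour may demand witnesses with colours outside $C$, and so on. We show that this process can be kept finite.

\begin{lemma}\label{lem:exceptional}
The frame $F$ has a $K$-solution whose value is in $C$ at all but finitely many points.
\end{lemma}

\begin{proof}
Call $(w,j)$ a \emph{pointer} with \emph{target} $y$ if $E_j(w)=\{y\}$. To \emph{stop} $(w,j)$ means to put $E_j(w)=\emptyset$; this gives an extension. By Zorn's lemma and compactness, there is a maximal set of pointers of $G$ which can be stopped without losing solvability. Let $G'$ be the resulting frame, and let $h$ be a $K$-solution of it. By maximality, every solution $h'$ of $G'$, in any template, satisfies
\begin{equation}\label{eq:critical}
h'(w)\notin a_j\ \text{ and }\ h'(y)\in b_j\quad\text{for each pointer $(w,j)$ with target $y$.}
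\end{equation}

Suppose that only finitely many pointers $(w,j)$ have $j\in J_0$. Keep $h$ at the root and at the targets of these pointers, and replace it by $g\circ h$ elsewhere. By \eqref{eq:g} and \eqref{eq:critical}, this is a solution of $G'$. Its restriction to $F$ is as required.

Suppose then that there are infinitely many such pointers. We derive a contradiction with \eqref{eq:H}. First enlarge each $E_i$, $i\in I$, to the set of all $(w,y)$ with $(h(w),h(y))\in E_i$. Then $h$ is still a solution, and \eqref{eq:critical} still holds.

The \emph{pointer graph} is the undirected graph joining each point to the targets of its pointers. We can give any one point $y$ finite degree in this graph without changing the solutions. Indeed, by \eqref{eq:critical} and (C), there is a finite $V\ni y$ such that every solution of the part on $V$ colours $y$ in $b_j$ whenever $y$ is the target of some pointer $(w,j)$. Make $E_j(w)$ undefined for all pointers $(w,j)$ with target $y$ and $w\notin V$. The part on $V$ is unchanged, and it implies all the deleted requirements.

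Let $\rho$ be as in Lemma~\ref{lem:swap}. Apply this operation at the root, then at its finitely many neighbours, and so on. Degrees never increase and distances never decrease. After finitely many operations, only finitely many points are within distance $\rho$ of the root in the pointer graph. The solutions are unchanged. Hence there are a point $w_0$ at distance more than $\rho$ and an index $j_0\in J_0$ such that no solution colours $w_0$ in $a_{j_0}$. By (C), some finite part $H$ containing $w_0$ has the same property.

Let $\mathbb S$ consist of the points of $H$, the relations $E_j$ for $j\in J$ with their domains, and unary predicates recording $h$. Apply Lemma~\ref{lem:swap} to the root and $w_0$, obtaining $\mathbb S_1\equiv_q\mathbb S_2$. Turn these into frames $H_1$ and $H_2$ as follows. The root is the marked copy of $x$. Any two points, from either copy, are $E_i$-related if their recorded colours are. The pair consisting of the marked copy of $w_0$ and $j_0$ is stopped. These definitions are quantifier-free, so $H_1\equiv_qH_2$.

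A solution of $H_1$ would restrict to a solution of $H$ colouring $w_0$ in $a_{j_0}$. So $H_1$ is unsolvable. In $H_2$, colour the first copy by $h$ and the second by $g\circ h$. In the second copy, all requirements with $j\in J_0$, including the new one, hold because $C\subseteq a_j$. The other requirements hold by \eqref{eq:g} and because $h$ solves $H$. So $H_2$ is solvable, contrary to \eqref{eq:H}.
\end{proof}

\subsection{Simple solutions}

\begin{lemma}\label{lem:simple}
The frame $F$ has a $k$-simple solution for some $k$.
\end{lemma}

\begin{proof}
Let $h$ be given by Lemma~\ref{lem:exceptional}. Choose a finite set $N$ containing the root, each $w$ with $h(w)\notin C$, and a witness for each such $w$ and each $j$ with $h(w)\notin a_j$.

Suppose that a \emph{list} $S(y)\subseteq K$ is assigned to each point $y$. We say that $S$ \emph{supports} a colour $c$ at $w$ if
\begin{enumerate}[label={\rm(\alph*)}]
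\item for $i\in I$, if $w\,E_i\,y$, then $(c,d)\in E_i$ for some $d\in S(y)$, and if $y\,E_i\,w$, then $(d,c)\in E_i$ for some $d\in S(y)$;
\item for $j\in J$, either $c\in a_j$, or $S(y)$ meets $b_j$ for some $y\in E_j(w)$.
\end{enumerate}
For $w\in N$, put $S_l(w)=\{h(w)\}$ for all $l$. For $w\notin N$, put $S_0(w)=C$, and let $S_{l+1}(w)$ consist of the colours in $S_l(w)$ which $S_l$ supports at $w$. By induction, $h(w)\in S_l(w)$. Also, the sets $\{w\mid c\in S_l(w)\}$ belong to the algebra $\BB_l$ generated from the points of $N$.

We show that the lists are stable after $n$ steps. Put $S^*(w)=\{h(w)\}$ for $w\in N$, and
\[
S^*(w)=\{f_l(c,h(w))\mid 0\le l\le n,\ c\in S_{n-l}(w)\}\quad\text{for }w\notin N .
\]
Taking $l=0$ gives $S_n(w)\subseteq S^*(w)$. We claim that for $w\notin N$, each $c^*=f_l(c,h(w))$ in $S^*(w)$ is supported by $S^*$ at $w$. If $l=n$, then $c^*=h(w)$ and the claim is clear. Let $l<n$, so that $S_{n-l-1}$ supports $c$ at $w$.

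Let $w\,E_i\,y$, and choose $d\in S_{n-l-1}(y)$ with $(c,d)\in E_i$. If $y\notin N$, then $f_{l+1}(d,h(y))$ lies in $S^*(y)$, and $c^*$ is $E_i$-related to it by Lemma~\ref{lem:interp}. If $y\in N$, then both $c$ and $h(w)$ are in the unary relation of $E_i$-predecessors of $h(y)$, and hence so is $c^*$. The case $y\,E_i\,w$ is symmetric. This proves (a).

Condition (b) holds if $c,h(w)\in a_j$, because then $c^*\in a_j$. It also holds if some $y\in E_j(w)\cap N$ has $h(y)\in b_j$. In the remaining case, we can choose $y_1,y_2\in E_j(w)\setminus N$ and $d\in S_{n-l-1}(y_1)$ such that
\[
(c\in a_j\text{ or }d\in b_j)\quad\text{and}\quad(h(w)\in a_j\text{ or }h(y_2)\in b_j).
\]
Then $(c,d,h(y_2))$ and $(h(w),h(y_1),h(y_2))$ are in $T_j$. Applying $f_l,f_{l+1},f_{l+1}$ to the three coordinates shows that $c^*\in a_j$, or that $S^*(y_1)$ or $S^*(y_2)$ meets $b_j$. This proves the claim.

By the claim and induction, $S^*(w)\subseteq S_l(w)$ for all $l$. Hence $S^*=S_n$, and $S_n$ supports all its colours at points outside $N$. Define $\hat h(w)=h(w)$ for $w\in N$, and $\hat h(w)=\Phi(S_n(w))$ otherwise. This map is $k$-simple for $k=\max(n,|N|)$. It remains to check that it is a solution.

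The root keeps its colour. Let $w\,E_i\,y$. If neither point is in $N$, then $(S_n(w),S_n(y))\in E_i$ in $\mathcal P(\CC)$. If exactly one is in $N$, the list of the other is included in the corresponding unary relation. Since $\Phi$ is a homomorphism, $(\hat h(w),\hat h(y))\in E_i$ in both cases. If both points are in $N$, this holds because $h$ is a solution.

Finally, let $\hat h(w)\notin a_j$. If $w\notin N$, then $j\notin J_0$ and $S_n(w)\nsubseteq a_j$, so $S_n(y)$ meets $b_j$ for some $y\in E_j(w)$. If $w\in N$, a witness for $h$ is such a point $y$, and for $j\in J_0$ we can take it in $N$. Now $\hat h(y)\in b_j$, directly if $y\in N$, and by Corollary~\ref{cor:Phi} otherwise.
\end{proof}

\begin{theorem}\label{thm:general}
If a finite set of templates satisfies \eqref{eq:H}, then there is $k$ such that every solvable total frame, finite or infinite, has a $k$-simple solution.
\end{theorem}

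\begin{proof}
The existence of a $k$-simple solution is expressed by a first-order sentence $\theta_k$, and $\theta_k$ implies $\theta_{k+1}$. Using finitely many new unary predicates, one first-order sentence says that the frame is total and that these predicates describe a solution. By Lemma~\ref{lem:simple}, this sentence is inconsistent with $\{\neg\theta_k\mid k\ge1\}$. By the compactness theorem, it implies some $\theta_k$.
\end{proof}

\section{Correspondence results}\label{sec:corr}

In this section, $s\le t$ is a separated inequality in $p$ variables.

\subsection{Levels and labellings}

A \emph{level} is a pair $\lambda=(e,m)\in L^2$ with $e\nleq m$. For an occurrence $o$ of an operator, a value $c\in L$ is \emph{$\lambda$-active} if it satisfies the condition in the following table.
\[
\begin{array}{c|cccc}
o&\Up\text{ in }s&\Lo\text{ in }t&\Lo\text{ in }s&\Up\text{ in }t\\\hline
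\text{condition}&c\ge e&c\ge m'&c\nleq e'&c\nleq m
\end{array}
\]
The value $1$ is always active and $0$ never is. For a universal occurrence, a join is active if and only if one of its members is. If $o$ uses $R$, we call a pair $(w,y)$ active for $o$ when $R(w,y)$ is. The argument of $o$ is denoted by $u_o$.

Given a space and a tuple $\vec A$, we define $w\Vdash_\lambda u$ for occurrences $u$ of subterms.
\begin{itemize}
\item For a basic term, it means $u(w)\ge e$ if $u$ is in $s$, and $u(w)\le m$ if $u$ is in $t$.
\item A meet in $s$ or a join in $t$ is read as ``and''. A join in $s$ or a meet in $t$ is read as ``or''.
\item If $u$ begins with an existential (universal) occurrence $o$, it means that $y\Vdash_\lambda u_o$ for some (every) $y$ such that $(w,y)$ is active for $o$.
\end{itemize}

\begin{lemma}\label{lem:level}
If $x\Vdash_\lambda s$ and $x\Vdash_\lambda t$ for some level $\lambda$, then $\vec A$ refutes $s\le t$ at $x$. The converse holds if the space is finite or $L$ is completely distributive.
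\end{lemma}

\begin{proof}
By induction, $w\Vdash_\lambda u$ implies $u(w)\ge e$ for $u$ in $s$, and $u(w)\le m$ for $u$ in $t$. This gives the first claim.

For $u$ in $s$, the relation $\Vdash_\lambda$ depends only on $e$ and makes sense for every $e\in L$. Let $X(u,w)$ be the set of those $e$ for which it holds at $w$. This set is downward closed. We prove $u(w)\le\bigvee X(u,w)$ by induction. Basic terms and joins are immediate. Meets and upper approximations follow by distributing binary meets over joins. For a lower approximation,
\[
\Lo_Ru(w)\le{\bigwedge}_y\bigvee\big(\{R(w,y)'\}\cup X(u,y)\big).
\]
Under either assumption, the right side is the join of the elements $\bigwedge_ye_y$, where $e_y\in\{R(w,y)'\}\cup X(u,y)$. Each of these belongs to $X(\Lo_Ru,w)$.

Dually, $t(x)$ is above the meet of all $m$ for which $x\Vdash t$. If $s(x)\nleq t(x)$, then some $e\in X(s,x)$ is not below some such $m$.
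\end{proof}

We next record this information by finitely many colours. Take marks $\alpha_o$ and $\beta_o$ for each occurrence $o$, and a further mark $\ast$. For a set $\sigma$ of marks and $v\in L^p$, define $(v,\sigma)\Vdash_\lambda u$ by the first two clauses above, evaluating basic terms at $v$. A subterm beginning with $o$ now counts as true exactly when $\alpha_o\notin\sigma$.

Let $D_\lambda$ consist of those $\sigma$ for which there is $v\in L^p$ such that $(v,\sigma)\Vdash_\lambda u_o$ whenever $\beta_o\in\sigma$, and such that $(v,\sigma)\Vdash_\lambda s$ and $(v,\sigma)\Vdash_\lambda t$ if $\ast\in\sigma$. Choose one such $v$ and denote it by $v_\lambda(\sigma)$.

\begin{definition}
A \emph{$\lambda$-labelling at $x$} is a map $h\colon U\to D_\lambda$ such that $\ast\in h(x)$ and the following holds. If $o$ is existential (universal) and $\alpha_o\notin h(w)$, then $\beta_o\in h(y)$ for some (every) $y$ such that $(w,y)$ is $\lambda$-active for $o$.
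\end{definition}

\begin{lemma}\label{lem:label}
If $h$ is a $\lambda$-labelling at $x$, then $v_\lambda\circ h$ refutes $s\le t$ at $x$. If $s\le t$ fails at $x$, and the space is finite or $L$ is completely distributive, then there is a $\lambda$-labelling at $x$ for some $\lambda$.
\end{lemma}

\begin{proof}
For $\vec A=v_\lambda\circ h$, induction on $u$ shows that $(\vec A(w),h(w))\Vdash_\lambda u$ implies $w\Vdash_\lambda u$. The first claim now follows from Lemma~\ref{lem:level}. For the second, take a refuting tuple $\vec A$ and a level $\lambda$ from that lemma. Put $\alpha_o$ in $h(w)$ if $w\nVdash_\lambda u$ for the subterm $u$ beginning with $o$. Put $\beta_o$ in $h(w)$ if $w\Vdash_\lambda u_o$, and put $\ast$ in $h(x)$ only. The value $\vec A(w)$ shows that $h(w)\in D_\lambda$, and $h$ is a labelling.
\end{proof}

\subsection{Correspondents and tests}

Let $J$ be the set of relation symbols with an existential occurrence. Let $I$ consist of the pairs $(R,\iota)$, where $R$ is one of the other symbols and $\iota\in\{1,2,3\}$. The \emph{$\lambda$-cut} of a space at $x$, where $\lambda=(e,m)$, is the following total frame on $U$ with root $x$. For $R\in J$, the relation $E_R$ consists of the $\lambda$-active pairs. For $R\notin J$,
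\begin{align*}
E_{R,1}&=\{(w,y)\mid R(w,y)\le e',\ R(w,y)\nleq m\},\\
E_{R,2}&=\{(w,y)\mid R(w,y)\nleq e',\ R(w,y)\le m\},\\
E_{R,3}&=\{(w,y)\mid R(w,y)\nleq e',\ R(w,y)\nleq m\}.
\end{align*}

\begin{definition}
A tuple $\vec A\colon U\to L^p$ is a \emph{$k$-test} if it is $k$-simple in some $\lambda$-cut. The inequality is \emph{$k$-testable} on a class of spaces if, whenever it fails at a point of a space in the class, some $k$-test refutes it there.
\end{definition}

For $L=\mathbf2$ the only level is $(1,0)$. The $k$-tests are then the tuples of sets obtained from $k$ singletons by Boolean operations and at most $k$ nested approximations with respect to the given relations and their converses.

\begin{theorem}\label{thm:main}
Let $L$ be a non-trivial complete De~Morgan Heyting algebra, and let $s\le t$ be separated. The following are equivalent:
\begin{enumerate}[label={\rm(\arabic*)}]
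\item $s\le t$ has a correspondent on finite spaces;
\item for some $k$, $s\le t$ is $k$-testable on finite spaces.
\end{enumerate}
If $L$ is completely distributive, these are also equivalent to each of the following:
\begin{enumerate}[label={\rm(\arabic*)},start=3]
\item $s\le t$ has a correspondent on all spaces;
\item for some $k$, $s\le t$ is $k$-testable on all spaces.
\end{enumerate}
\end{theorem}

\begin{proof}
A $k$-test is specified by a level, $k$ points, and an element of $L^p$ for each formula in the finite list defining the atoms of $\BB_k$. The values of $s$ and $t$ are first-order definable from these parameters. So ``no $k$-test refutes $s\le t$ at $x$'' is a first-order formula. Thus (2) implies (1), and (4) implies (3). Clearly (3) implies (1).

Assume (1). Fix a level $\lambda=(e,m)$, and put $c_0=e'\wedge m$, $c_1=e'$, $c_2=m$ and $c_3=1$. For $R\in J$, let $c_R$ be its least $\lambda$-active value, which is $e$ or $m'$. With each total frame $F$ we associate a space $F^\lambda$ on the same points. A symbol $R\in J$ has the value $c_R$ on $E_R$, and $0$ elsewhere. For $R\notin J$, we put
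\[
R(w,y)=c_0\vee\bigvee\{c_\iota\mid(w,y)\in E_{R,\iota}\}.
\]

A refutation in $F^\lambda$ may use a different level $\kappa$, so we make templates for all levels. Given $\kappa$ and $R\notin J$, call a pair $(\sigma,\tau)$ of sets of marks \emph{$(R,c)$-compatible} if $\alpha_o\in\sigma$ or $\beta_o\in\tau$ for each occurrence $o$ of $R$ for which $c$ is $\kappa$-active. Consider any non-empty $K\subseteq D_\kappa$ all of whose pairs are $(R,c_0)$-compatible for all $R\notin J$. We make $K$ a template as follows.
\begin{itemize}
\item The set $r$ consists of the colours containing $\ast$.
\item The relation $E_{R,\iota}$ consists of the $(R,c_\iota)$-compatible pairs.
\item Let $R\in J$, and let $o$ be its only occurrence. The set $a_R$ consists of the colours containing $\alpha_o$. The set $b_R$ consists of the colours containing $\beta_o$ if $c_R$ is $\kappa$-active for $o$, and it is empty otherwise.
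\end{itemize}
Let $\KK_\lambda$ be the set of all templates obtained in this way, for all $\kappa$. There are only finitely many templates whose colours are sets of marks. Hence $\KK_\lambda$ is finite, and only finitely many different sets $\KK_\lambda$ occur.

By construction, the solutions of $F$ in the templates coming from $\kappa$ are exactly the $\kappa$-labellings of $F^\lambda$ at the root. By Lemma~\ref{lem:label}, a finite total $F$ is therefore solvable if and only if $s\le t$ fails at the root of $F^\lambda$.

Let $q$ exceed the quantifier rank of the correspondent. A winning strategy witnessing $F_1\equiv_qF_2$ gives one for the two-sorted structures $F_1^\lambda$ and $F_2^\lambda$ with their roots, in which the second player repeats all moves made in $L$. So $\KK_\lambda$ satisfies \eqref{eq:H}. Theorem~\ref{thm:general} gives a number $k$, which we can take to be the same for all $\lambda$.

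Now let $s\le t$ fail at $x$ in a space $X$, where $X$ is finite or $L$ is completely distributive. Take a $\lambda$-labelling of $X$ at $x$, and let $F$ be the $\lambda$-cut. The spaces $X$ and $F^\lambda$ have the same $\lambda$-active pairs for each occurrence. So this is also a labelling of $F^\lambda$, and $F$ is solvable. Let $h$ be a $k$-simple solution of $F$. It is a $\kappa$-labelling of $F^\lambda$ for some $\kappa$. Hence $v_\kappa\circ h$ is a $k$-test of $X$ which refutes $s\le t$ at $x$ in $F^\lambda$.

In passing from $F^\lambda$ to $X$, the relations in $J$ can only increase, and the others can only decrease. So the value of $s$ can only increase, and that of $t$ can only decrease. The same test therefore refutes $s\le t$ at $x$ in $X$. This proves (2), and also (4) when $L$ is completely distributive.
\end{proof}

\begin{corollary}\label{cor:re}
Let $L$ be finite. There is an algorithm which, given a separated inequality, halts if and only if it has a correspondent on finite spaces. It then outputs a correspondent on all spaces.
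\end{corollary}

\begin{proof}
Using predicates for the values of the relations and variables, $k$-testability on all spaces is the validity of a first-order sentence computable from $k$ and the inequality. Search for $k$ and a proof of this sentence, and output the formula from the first paragraph of the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
The singletons used in \cite[Theorem~3.2]{JK} are $1$-tests. Consider also the crisp inequality $\Lo_Q\Up_RA\le\Up_SA$. It is a standard observation that if some set refutes it at $x$, then so does the complement of $\{x\}^{S^{-1}}$. This is a $1$-test, but in general not a singleton. For $Q=R=S$, the resulting correspondent says that $R(z)\subseteq R(x)$ for some $z\in R(x)$. The alliance relation in \cite[Figure~1]{JK} violates this condition at the point $3$.
\end{example}

Our next example shows that Theorem~\ref{thm:main} fails without separation.

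\begin{example}\label{exa:sharp}
Let $L=\mathbf2$, and put $\pi_1=A\wedge B$, $\pi_2=A\wedge B'$ and $\pi_3=A'$. A refutation of
\[
\Lo_R\Big({\bigvee}_{i=1}^3\big(\pi_i\wedge\Up_S(\pi_i')\big)\Big)\le0
\]
at $x$ is a $3$-colouring in which each $R$-successor of $x$ has an $S$-successor of another colour. Such a colouring exists if and only if each $R$-successor $w$ of $x$ has an $S$-successor other than $w$. Indeed, join each $w$ to one such successor. Every finite subgraph of the resulting graph has a vertex of degree at most two. So its finite subgraphs are $3$-colourable, and by compactness so is the whole graph. Hence the inequality has a correspondent on all spaces.

Now let $S$ be a directed cycle and $R=U\times U$. The points at distance more than $k$ along the cycle from all of $y_1,\dots,y_k$ lie in one atom of $\BB_k$. On a long cycle, two consecutive points lie in this atom. So the inequality fails, but no $k$-test refutes it.
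\end{example}

\section{From infinite words to inequalities}\label{sec:undec}

Call an inequality \emph{plain} if it is built from variables by $\vee$, $\wedge$ and approximation operators only, and no relation symbol occurs in it twice. Plain inequalities are separated.

\begin{lemma}\label{lem:transfer}
A plain inequality has a correspondent on finite spaces over $L$ if and only if it has one over $\mathbf2$.
\end{lemma}

\begin{proof}
Take the variables as the basic terms. For a finite space $X$ over $L$ and a level $\lambda=(e,m)$, let $X_\lambda$ be the crisp space of $\lambda$-active pairs. If $x\Vdash_\lambda s$ and $x\Vdash_\lambda t$, then the sets $\{w\mid A_i(w)\ge e\}$ refute the inequality at $x$ in $X_\lambda$, because $A_i(w)\le m$ implies $A_i(w)\ngeq e$. Conversely, for a crisp refutation in $X_\lambda$ we have $x\Vdash_\lambda s$ and $x\Vdash_\lambda t$. By Lemma~\ref{lem:level}, the inequality holds at $x$ in $X$ if and only if it holds there in all $X_\lambda$. Quantifying over $\lambda$ therefore turns a correspondent over $\mathbf2$ into one over $L$.

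If the relations of $X$ take only the values $0$ and $1$, then $X_\lambda=X$. As in the proof of Theorem~\ref{thm:main}, a correspondent over $L$ then shows that the finite crisp pointed spaces at which the inequality holds form a union of $\equiv_q$-classes, for some $q$. Such a union is first-order definable.
\end{proof}

An instance of the \emph{infinite Post correspondence problem} consists of disjoint finite alphabets $\Sigma,\Delta$ and morphisms $\varphi_1,\varphi_2\colon\Sigma^*\to\Delta^*$ which map letters to non-empty words. A \emph{match} is an infinite word on which $\varphi_1$ and $\varphi_2$ agree. The existence of a match is undecidable \cite{Ruohonen}, and in fact $\Pi^0_1$-complete \cite{Finkel}.

Fix an instance. For $\mu\in\{1,2\}$, let $\mathcal A_\mu$ be the following automaton. Its states are the suffixes of the words $\varphi_\mu(a)$, and its initial state is the empty word $\varepsilon$. Its transitions are $\varepsilon\xrightarrow{a}\varphi_\mu(a)$ for $a\in\Sigma$, and $bv\xrightarrow{b}v$ for $b\in\Delta$. Let $d$ be the largest length of a word $\varphi_\mu(a)$.
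\begin{enumerate}[label={\rm(A)}]
\item A computation of $\mathcal A_\mu$ with at least $(d+1)(n+1)$ steps reads more than $n$ letters of $\Sigma$. If the first $n$ of them form the word $u$, then the letters of $\Delta$ which it reads begin with $\varphi_\mu(u)$. In particular, it reads at least $n$ letters of each alphabet.
\end{enumerate}

A \emph{tile} $\tau$ consists of a letter from an alphabet $\Theta\in\{\Sigma,\Delta\}$, and transitions $v_1\to\bar v_1$ of $\mathcal A_1$ and $v_2\to\bar v_2$ of $\mathcal A_2$ on this letter. We use \emph{track variables} $T_\Sigma,T_\Delta$, \emph{control variables} $C_{\mu,v}$ for the states $v$ of $\mathcal A_\mu$, and variables $P_\tau,Q_\tau$ for the tiles. Put
\begin{gather*}
\mathrm{Start}=\{T_\Sigma,T_\Delta,C_{1,\varepsilon},C_{2,\varepsilon}\},\\
\mathrm{In}(\tau)=\{T_\Theta,C_{1,v_1},C_{2,v_2}\},\qquad
\mathrm{Out}(\tau)=\{T_\Theta,C_{1,\bar v_1},C_{2,\bar v_2}\}.
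\end{gather*}
We define a plain inequality $s\le t$, in which every operator has its own relation:
\begin{align*}
s={}&\bigwedge_{X\in\mathrm{Start}}\Up X\ \wedge\ \bigwedge_\tau\Lo P_\tau\ \wedge\
\Big(\Lo\big({\bigwedge}_vC_{1,v}\big)\vee\Lo\big({\bigwedge}_vC_{2,v}\big)\Big)\\
&\wedge\ \Lo\Big(\bigwedge_\tau\Big(Q_\tau\vee\bigwedge_{X\in\mathrm{Out}(\tau)}\Up X\Big)\Big),\\
t={}&\Up\Big(\bigvee_{\tau\ne\tau_1}(P_\tau\wedge P_{\tau_1})\ \vee\ \bigvee_\tau\big(P_\tau\wedge Q_\tau\wedge{\bigwedge}\mathrm{In}(\tau)\big)\Big).
\end{align*}
The idea is that a refutation follows one of the two automata, and it may stop when that automaton finds an error.

Consider a crisp space and a point $x$. Let $Y_\tau$, $Z_1$, $Z_2$ and $Y$ be the sets of successors of $x$ for the lower approximations in $s$, in the order displayed. Let $\bar Y$ be the set of its successors for the operator in $t$. In a refutation at $x$ we may take $P_\tau=Y_\tau$. If a point of $\bar Y$ lies in two of the sets $Y_\tau$, there is no refutation. This is a first-order condition, and we assume from now on that it does not occur. A point of $Y\cap\bar Y\cap Y_\tau$ is said to \emph{have tile} $\tau$.

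Given an assignment of sets to the track and control variables, a point with tile $\tau$ is \emph{enabled} if it lies in all the sets of $\mathrm{In}(\tau)$. Taking each $Q_\tau$ as large as $t(x)=0$ permits, we see that the inequality fails at $x$ if and only if some assignment is \emph{successful} in the following sense:
\begin{enumerate}[label={\rm(S\arabic*)}]
\item for some $\nu\in\{1,2\}$, we have $Z_\nu\subseteq C_{\nu,v}$ for all $v$;
\item $x\in\Up X$ for all $X\in\mathrm{Start}$;
\item each enabled point with tile $\tau$ lies in $\Up X$ for all $X\in\mathrm{Out}(\tau)$.
\end{enumerate}
Here $\Up$ denotes in each case the corresponding occurrence in $s$.

\begin{lemma}\label{lem:nomatch}
If there is no match, then $s\le t$ has a correspondent on all crisp spaces.
\end{lemma}

\begin{proof}
By K\"onig's lemma, there is $n_0$ such that for no $u\in\Sigma^{n_0}$ are $\varphi_1(u)$ and $\varphi_2(u)$ prefixes of a common word. Put $n_1=(d+1)(n_0+1)$ and $n_2=(d+1)(n_1+1)$. Call an assignment \emph{small} if it arises as follows: for one $\nu$, assign $Z_\nu$ to all $C_{\nu,v}$ and $\emptyset$ to the other variables, and then add at most $n_2$ points to each set. The existence of a small successful assignment is first-order. It suffices to obtain one from an arbitrary successful assignment $V$.

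Let $\nu$ be as in (S1), and let $\mu=3-\nu$. Choose witnesses for (S2), which we call \emph{initial}. For each enabled point with tile $\tau$ and each $X\in\mathrm{Out}(\tau)$, choose an \emph{$X$-witness} for (S3).

The \emph{$\Theta$-track} is the longest sequence of distinct enabled points with letters in $\Theta$ which begins with the initial $T_\Theta$-witness, and in which each further term is the $T_\Theta$-witness of the preceding one. For $\kappa\in\{1,2\}$, the \emph{$\kappa$-run} is the longest sequence $z_1,z_2,\dots$ of distinct enabled points with the following properties. If the letter of $z_l$ is in $\Theta$ and its $\kappa$-transition starts in $v$, then
\begin{itemize}
\item $z_l$ is the $C_{\kappa,v}$-witness of $z_{l-1}$, or the initial $C_{\kappa,v}$-witness if $l=1$;
\item $z_l$ is the initial $T_\Theta$-witness, or the $T_\Theta$-witness of an earlier term.
\end{itemize}
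These sequences may be empty or infinite. The $\kappa$-transitions along the $\kappa$-run form a computation of $\mathcal A_\kappa$. Because the terms of the run are distinct, induction shows that those with letters in $\Theta$ form an initial segment of the $\Theta$-track. By (A) and the choice of $n_0$, at least one of the two runs has fewer than $n_1$ terms.

If the $\kappa$-run is finite, say $z_1,\dots,z_l$, define an assignment $V_\kappa$ as follows. Put $Z_{3-\kappa}$ into every $C_{3-\kappa,v}$. Put into each variable $X$ its initial witness and the $X$-witnesses of $z_1,\dots,z_l$, where these exist. Then $V_\kappa$ satisfies (S1) and (S2), and it satisfies (S3) at $z_1,\dots,z_l$.

Let $w$ be another point enabled under $V_\kappa$. It is one of the listed witnesses for its $\kappa$-control variable. The earlier such witnesses are $z_1,\dots,z_l$, so $w$ is the last one. It is also one of the listed witnesses for its track variable. If $w$ were enabled under $V$, it would therefore prolong the run. Thus $V_\kappa$ is successful, provided that every point enabled under $V_\kappa$ is enabled under $V$.

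If the $\mu$-run has fewer than $n_2$ terms, then $V_\mu$ is small. It is included in $V$, so it is successful. Otherwise, by (A), both tracks have at least $n_1$ terms, and the $\nu$-run has $l<n_1$ terms. A point enabled under $V_\nu$ lies in a track variable, so it is among the first $l+1$ terms of a track. It is therefore enabled under $V$. Hence $V_\nu$ is small and successful.
\end{proof}

\begin{lemma}\label{lem:match}
If there is a match, then $s\le t$ has no correspondent on the class of all crisp spaces.
\end{lemma}

\begin{proof}
Let $\xi$ be a match and $\eta=\varphi_1(\xi)=\varphi_2(\xi)$. Our space $M$ consists of a point $x$ and the positions of $\xi$ and $\eta$. Each $\mathcal A_\mu$ has a computation reading every position once: it reads a letter $a$ of $\xi$, then the block $\varphi_\mu(a)$ of $\eta$, and so on. This gives each position a tile.

Let $Y_\tau$ be the set of positions with tile $\tau$, and let $Y$, $\bar Y$, $Z_1$ and $Z_2$ consist of all positions. The relations for $\mathrm{Start}$ lead from $x$ to the first position of $\eta$ for $T_\Delta$, and to the first position of $\xi$ otherwise. From a position with tile $\tau$, the three relations for $\mathrm{Out}(\tau)$ lead to the next position of the same word, to the next position read by $\mathcal A_1$, and to the next position read by $\mathcal A_2$, respectively.

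For a position $w$, let $M_w$ be obtained by deleting all pairs starting at $w$. Suppose that $M_w$ has a successful assignment, with $\nu$ as in (S1). By induction along the computation of $\mathcal A_{3-\nu}$, every position up to and including $w$ is enabled. Then (S3) fails at $w$. So $s\le t$ holds at $x$ in every $M_w$.

If there were a correspondent, this would be a first-order property of $(M,x)$. It would then hold in a proper elementary extension $M^*$. Let $w$ be a new position of $M^*$. In $M^*_w$, assign the set of all positions to each $C_{2,v}$, and the set of old positions to the other track and control variables. Exactly the old positions are enabled, and the assignment is successful. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:undec}
Let $L$ be any non-trivial complete De~Morgan Heyting algebra. The set of plain inequalities having a correspondent on finite spaces over $L$ is $\Sigma^0_1$-complete, and in particular undecidable. If $L$ is completely distributive, the same is true for correspondents on all spaces.
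\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:main}, it suffices to consider correspondents on all spaces over $\mathbf2$. The set is recursively enumerable by Corollary~\ref{cor:re}. By Lemmas~\ref{lem:nomatch} and~\ref{lem:match}, the inequality constructed from an instance belongs to the set if and only if the instance has no match.
\end{proof}

\begin{corollary}
Let $L=\mathbf2$. No computable function on plain inequalities bounds the least $k$ in Theorem~\ref{thm:main}{\rm(2)} for all those which have a correspondent.
\end{corollary}

\begin{proof}
Given such a bound $k$, we could confirm the absence of a correspondent by searching for a finite space on which the inequality is not $k$-testable. Together with Corollary~\ref{cor:re}, this would contradict Theorem~\ref{thm:undec}.
\end{proof}

\section*{Some concluding remarks}

The singleton test of \cite{JK} becomes complete for separated inequalities on finite spaces once we allow several singletons, Boolean operations, approximations along the cuts and their converses, and arbitrary membership degrees on the resulting sets. The number of singletons and approximations is bounded for each inequality with a correspondent, but no computable function gives such a bound in advance.

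Two cases are not treated here. The first is that of infinite universes when $L$ is not completely distributive; the only use of complete distributivity is in Lemma~\ref{lem:level}. The second is that of terms in which the Heyting implication is applied to approximations. One existential occurrence may then impose several requirements on the same successors, and Example~\ref{exa:sharp} shows that such requirements can behave differently.

\end{document}
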